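\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=(\roman*),itemsep=0pt}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{A logarithmic law for variable selection by\\ Chatterjee's graph-based correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
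\maketitle

\begin{abstract}
\citet{AC} used their nearest neighbor (NN) correlation coefficient to build FOCI, a forward selection algorithm that needs neither a model nor a tuning parameter. They proved that the selected set is sufficient and asked whether it is also small. We study this question through the bias of the coefficient in dimension proportional to $\log n$. For independent irrelevant predictors with a smooth density, we (i) find the limit of this bias and the change in it caused by one more predictor; and (ii) deduce that, in a class of smooth models with a fixed number of relevant predictors, FOCI selects $(\kappa+o_{\Prb}(1))\log n$ variables, with $\kappa$ explicit. For standard Gaussian predictors and smooth monotone dependence, FOCI returns a sufficient set of at most $8\log n/(4\log 2-1)$ variables with probability tending to one, and this constant is the best possible.
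\end{abstract}

\section{Introduction}

The rank correlation of \citet{Chatterjee} estimates the dependence measure of \citet{DSS}, which vanishes only under independence and equals one only under functional dependence. \citet{AC} extended it to several predictors by means of nearest neighbor (NN) graphs. Their main application was Feature Ordering by Conditional Independence (FOCI). This algorithm adds the predictor that raises the coefficient the most, and it stops when no predictor raises it.

The guarantee available for FOCI is that the selected set $\hat S$ is sufficient: given the selected predictors, the response is independent of the others. The set of all predictors has this property too. \citet[end of Section~6]{AC} therefore asked for a theorem that also bounds $|\hat S|$, and left it open.

This is a question about bias. After a sufficient set is reached, the population coefficient is constant, so all later decisions are made by estimation error. \citet{ACH} showed that the bias in a fixed dimension $d$ has order $n^{-2/d}$, which exceeds the sampling error when $d>4$. A positive bias thus rewards FOCI for adding noise. No fixed-dimensional expansion can tell when this process ends. The present article follows it to the end and makes two contributions.

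First, we analyze the bias for dimensions up to a multiple of $\log n$, where it no longer vanishes. The mean of the coefficient approaches an explicit curve, indexed by $d/\log n$. Knowing this curve is not enough, because FOCI stops at the first step that fails to increase the coefficient, and one step moves the mean by only $O(1/\log n)$. We prove that the individual increments follow the derivative of the curve (Theorem~\ref{thm:incr}).

Second, we determine the size of $\hat S$. Under explicit conditions, FOCI climbs the curve to its first local maximum, so that $|\hat S|/\log n$ converges to a positive constant and the reported coefficient is inconsistent (Theorem~\ref{thm:main}). For standard Gaussian predictors and monotone dependence, we obtain the requested guarantee with a sharp constant (Theorem~\ref{thm:gauss}):
\begin{equation}\label{eq:kappa}
\Prb\big(\hat S\text{ is sufficient and }|\hat S|\le\kappa_0\log n\big)\to1,
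\qquad \kappa_0:=\frac{8}{4\log2-1}\approx4.513 .
\end{equation}
For example, suppose the response is standard Gaussian noise minus $\varepsilon$ times the sum of squares of four predictors. For small fixed $\varepsilon>0$, FOCI finds these four and then adds about $4.5\log n$ irrelevant ones.

\vspace{0.2cm}
{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and use $\wedge$ and $\vee$ for minimum and maximum. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_q$ the $L^q$ norm of a random variable, and $v_d$ the volume of the unit ball in $\R^d$. Logarithms are natural. Positive constants $c,C$ may change between occurrences and never depend on $n$, $p$, or $d$. Likewise, $w(x)$ stands for a bound of the form $C(1+\|x\|)^C$. We write $a\asymp b$ if $c\le a/b\le C$.

\section{Chatterjee's NN graph-based coefficient and FOCI}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^p\times\R$, where $Y$ has a continuous law $\mu$. For $S\subseteq[p]$, let $X_S$ be the corresponding subvector. The Dette--Siburg--Stoimenov measure of the dependence of $Y$ on $X_S$ is
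\[
T(S)=6\int\E\big[\Prb(Y\ge t\mid X_S)^2\big]\dd\mu(t)-2 .
\]
Let $R_i$ be the rank of $Y_i$, and let $N(i)=N_S(i)$ index the Euclidean NN of observation $i$ in the coordinates $S$. The estimator of $T(S)$ is
\[
\hat T_n(S)=\frac{6}{n^2-1}\sum_{i=1}^n R_i\wedge R_{N(i)}-\frac{2n+1}{n-1},\qquad \hat T_n(\emptyset)=0 .
\]
FOCI starts from $S=\emptyset$ and finds the $j\notin S$ that maximizes $\hat T_n(S\cup\{j\})$. If the maximum exceeds $\hat T_n(S)$, it adds $j$ and repeats. Otherwise, or if $S=[p]$, it returns $\hat S=S$. This is the rule of \citet[Section~5]{AC}, whose conditional coefficient equals $\{\hat T_n(S\cup\{j\})-\hat T_n(S)\}/\{1-\hat T_n(S)\}$. As in their theory, the predictors are not rescaled using the data.

The following theorem collects the known results closest to ours. Our proofs use only its first part.

\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}
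\item \citet[Theorem~2.2]{AC}: for a fixed law of $(X_S,Y)$, $\hat T_n(S)\to T(S)$ almost surely.
\item \citet[Theorem~6.1]{AC}: suppose that, for some $\delta>0$, every insufficient $S$ admits a $j$ with $T(S\cup\{j\})\ge T(S)+6\delta$. Suppose also that, uniformly over $|S|\le1/\delta+2$ and $t$, the vector $X_S$ has exponential tails and $\Prb(Y\ge t\mid X_S=x)$ is locally Lipschitz in $x$ with a polynomially growing constant. Then $\Prb(\hat S\text{ is sufficient})\ge1-Cp^Ce^{-cn}$.
\item \citet[Theorem~3.2]{ACH}: if $d=|S|$ is fixed, $X_S$ has compact support and a density bounded away from zero, and their smoothness conditions hold, then $\E[\hat T_n(S)]-T(S)$ is a constant multiple of $n^{-2/d}$, up to $o(n^{-2/d})+O(n^{-1})$.
\end{enumerate}
\end{theorem}

Sufficiency has also been proved for the versions of FOCI in \citet{HDS} and \citet{AF}. \citet{ATB} study minimality of the selected set under a gap condition. In the model below, the relevant predictors are separated from the others by a fixed gap and are selected first; our results show that this does not by itself make the rule stop. The inference theory of \citet{LH}, \citet{GHL}, and \citet{DH} concerns fixed dimension, as do the bias analyses of NN matching in \citet{VTY} and \citet{Viel}.

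Several ideas used here come from elsewhere. The exponentially tilted law of a nearest neighbor, and the associated rate function, are familiar from random coding \citep{ZR,DK}. Combining a tilt with a local limit theorem is classical \citep{BR,DF}. The attraction of nearest neighbors toward the center of a distribution is known as hubness \citep{RNI}, and \citet{Chen} computes the limiting norm of a Gaussian nearest neighbor when $d\asymp\log n$, for use in two-sample testing. For a single predictor, \citet{CGZ} show that unequal degrees create a term linear in the signal, part of which changes sign when the response is reflected. To our knowledge, neither the one-step increments in growing dimension nor the growth rate of $|\hat S|$ has been obtained before.

\section{Bias analysis}\label{sec:bias}

We consider a fixed block of relevant predictors, accompanied by independent noise.

\begin{assumption}[Model]\label{as:model}
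We have $X=(W,\xi_{s+1},\dots,\xi_p)$, where $W\in\R^s$ with $s\ge1$. The law of $(W,Y)$ is fixed, and $W$ has density $f_*$. The $\xi_j$ are independent copies of a variable $\xi$ with fixed density $f_0$, and they are independent of $(W,Y)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
The following hold for some $\Lambda\ge1$.
\begin{enumerate}
\item Each of $f_*$ and $f_0$ has the form $e^{-V}$, where $V$ is twice continuously differentiable, $\|\nabla^2V(x)\|\le\Lambda$, and $V(x)\ge\|x\|/\Lambda-\Lambda$.
\item The function $G_x(t):=\Prb(Y\ge t\mid W=x)$ is three times continuously differentiable in $x$. Its derivatives up to that order are bounded by $\Lambda(1+\|x\|)^\Lambda$, uniformly in $t$.
\end{enumerate}
\end{assumption}

Gaussian densities, logistic densities, and finite Gaussian location mixtures all qualify. The coordinates of $W$ may be dependent.

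Write $S_*=[s]$ and $T_*=T(S_*)$. For $S\supseteq S_*$ we have $T(S)=T_*$, and the law of $\hat T_n(S)$ depends on $S$ only through $d=|S|$. Denote its mean by $M_n(d)$, and define
\[
K(x,y):=6\int G_x(t)G_y(t)\dd\mu(t)-2,\qquad\text{so that}\qquad T_*=\E[K(W,W)] .
\]
The starting point is the representation used by \citet{LH} and \citet{ACH}, which we need uniformly in the dimension.

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{as:model}, $|M_n(d)-\E[K(W_1,W_{N(1)})]|\le C/n$ for all $d\ge s$.
\end{lemma}

For small and moderately large $d$, a Taylor expansion suffices. Put
\begin{align*}
\Psi(x)&:=\Big\{\nabla\log f_*(x)\cdot\nabla_yK(x,y)+\tfrac12\Delta_yK(x,y)\Big\}\Big|_{y=x},\\
b_d&:=\frac{\Gamma(1+2/d)}{d\,v_d^{2/d}}\Big(\int f_0^{1-2/d}\Big)^{d-s}\int f_*^{1-2/d}\,\Psi .
\end{align*}

\begin{theorem}[Bias expansion]\label{thm:exp}
Under Assumptions~\ref{as:model} and \ref{as:smooth}, for all $n\ge3$ and $d\ge s\vee3$,
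\[
\big|M_n(d)-T_*-b_dn^{-2/d}\big|\le Cd^Cn^{-5/(2d)} .
\]
Moreover, $b_d=c_0\E[\Psi(W)]+O(d^{-1}\log d)$ for a constant $c_0>0$ depending only on $f_0$.
\end{theorem}

This extends the interior term of \citet{ACH} to unbounded supports and makes the dependence on $d$ explicit. Our $b_d$ is six times the coefficient $\widetilde{\mathfrak C}_1$ in the proof of their Theorem~3.2. The statement of that theorem displays it with the opposite sign. The sign matters here, and we derive it directly.

When $d\asymp\log n$, the nearest neighbor is no longer close, and a different description is needed. For a density $f$ and $\tau>0$, let $Q^f_{x,\tau}$ be the probability law with density proportional to
\[
y\mapsto f(y)\exp\{-\|y-x\|^2/(2\tau)\} .
\]
Given $W$, draw $W^\tau$ from $Q^{f_*}_{W,\tau}$, and given $\xi$, draw $\xi^\tau$ from $Q^{f_0}_{\xi,\tau}$. With KL denoting the Kullback--Leibler divergence, define
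\[
\Phi(\tau):=\E[K(W,W^\tau)],\qquad
I(\tau):=\E\big[\mathrm{KL}(Q^{f_0}_{\xi,\tau}\,\|\,f_0)\big],\qquad
D(\tau):=\E[(\xi^\tau-\xi)^2].
\]
The curve $\Phi$ depends only on the law of $(W,Y)$, while $I$ and $D$ depend only on $f_0$.

\begin{lemma}\label{lem:curves}
Under Assumptions~\ref{as:model} and \ref{as:smooth}, the following hold.
\begin{enumerate}
\item $\Phi$ extends to a $C^1$ function on $[0,\infty)$, with $\Phi(0)=T_*$ and $\Phi'(0)=\E[\Psi(W)]$.
\item $I$ is positive and $C^1$. On each interval $(0,\bar\tau]$, $I(\tau)=\frac12\log(1/\tau)+O(1)$ and $-\tau I'(\tau)\asymp1$.
\item $D$ is continuous and increases strictly from $0$ to $2\Var(\xi)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Bias and its increments in growing dimension]\label{thm:incr}
Suppose Assumptions~\ref{as:model} and \ref{as:smooth} hold, and fix $\bar\tau\in(0,\infty)$. Consider the integers $d$ with
\[
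I(\bar\tau)\le\frac{\log n}{d}\le(\log d)^2,
\]
and define $\tau_n=\tau_n(d)$ by $I(\tau_n)=(\log n)/d$. As $n\to\infty$, uniformly over these $d$,
\begin{align}
M_n(d)&=\Phi(\tau_n)+o(\tau_n),\label{eq:level}\\
M_n(d+1)-M_n(d)&=\frac{I(\tau_n)}{d\,|I'(\tau_n)|}\big\{\Phi'(\tau_n)+o(1)\big\}.\label{eq:incr}
\end{align}
In addition, the distance $\varrho_1$ from observation $1$ to its NN in dimension $d$ satisfies
\begin{equation}\label{eq:radius}
\Prb\big(\varrho_1^2>d\{D(\tau_n)+\epsilon\}\big)=o(d^{-2})\qquad\text{for every fixed }\epsilon>0 .
\end{equation}
\end{theorem}

Formally, \eqref{eq:incr} is the derivative of \eqref{eq:level} in $d$. It cannot be obtained by subtracting two instances of \eqref{eq:level}, whose error is too large. The proof couples the two dimensions so that their errors cancel.

\section{Size of the selected set}\label{sec:size}

\subsection{A general theory}

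\begin{assumption}[Detectability]\label{as:detect}\leavevmode
\begin{enumerate}
\item For every $S\subsetneq S_*$ there is a $j\in S_*$ with $T(S\cup\{j\})>T(S)$.
\item The number of predictors $p=p_n\ge s$ satisfies $\log p=O(n^\epsilon)$ for every $\epsilon>0$.
\end{enumerate}
\end{assumption}

When $S_*$ is a minimal sufficient set, the first condition is the requirement $\delta>0$ of Theorem~\ref{thm:known}(ii). The second permits $p$ to grow faster than any power of $n$. Let $\tau_0$ be the unique solution of
\[
D(\tau_0)=\Var(\xi).
\]

\begin{theorem}[Bounds on the size]\label{thm:bounds}
Under Assumptions~\ref{as:model}, \ref{as:smooth}, and \ref{as:detect}, $\Prb(S_*\subseteq\hat S)\to1$, and the following hold.
\begin{enumerate}
\item If $b_d<0$ for some fixed $d>s\vee4$, then $\Prb(|\hat S|<d)\to1$.
\item If $0<\tau<\tau_0$ and $\Phi'(\tau)<0$, then $\Prb\big(|\hat S|\le(\log n)/I(\tau)\big)\to1$.
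\item If $0<\tau<\tau_0$, $\Phi'>0$ on $[0,\tau]$, and $b_d>0$ for all $d>s\vee4$, then
\[
\Prb\Big(4\le|\hat S|<p\wedge\frac{\log n}{I(\tau)}\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

Suppose that $s\ge4$, that $p/\log n\to\infty$, and that none of $\Phi'(0),b_{s+1},b_{s+2},\dots$ vanishes. Since $b_d\to c_0\Phi'(0)$, the theorem shows that $|\hat S|$ is either bounded in probability or at least of order $\log n$. No intermediate growth occurs. The upper and lower bounds meet at the first local maximum of $\Phi$.

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumptions~\ref{as:model}, \ref{as:smooth}, and \ref{as:detect} hold, with $s\ge4$, $p/\log n\to\infty$, and $b_d>0$ for all $d>s$. Suppose that, for some $\tau_*\in(0,\tau_0)$, the derivative $\Phi'$ is positive on $[0,\tau_*)$ and negative immediately to the right of $\tau_*$. Then, in probability,
\[
\frac{|\hat S|}{\log n}\to\frac1{I(\tau_*)}
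\qquad\text{and}\qquad
\hat T_n(\hat S)\to\Phi(\tau_*)>T_* .
\]
\end{theorem}

The coefficient that FOCI reports therefore converges to a number larger than the population coefficient of any set of predictors.

\begin{remark}
Two restrictions deserve comment. If $s\le3$, the bias does not dominate the sampling error in the first steps after $S_*$ is found. Theorem~\ref{thm:bounds} then says that FOCI either stops with at most three variables or obeys the logarithmic bounds. The condition $\tau<\tau_0$ says that a typical observation is closer to its NN than to the population mean. Beyond $\tau_0$, one central observation could be the NN of most of the sample, and our concentration argument fails. We give no upper bound when all the $b_d$ are positive and $\Phi$ increases throughout $[0,\tau_0]$.
\end{remark}

\subsection{Gaussian predictors}

Let $X\sim N(0,I_p)$ and put $u=\tau/(1+\tau)$. Completing the square gives $W^\tau=(1-u)W+\sqrt u\,Z$ with an independent $Z\sim N(0,I_s)$, and
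\begin{equation}\label{eq:gauss}
I(\tau)=\tfrac12(u^2-u-\log u),\qquad D(\tau)=u+u^2,\qquad \tau_0=\tfrac12(1+\sqrt5).
\end{equation}
Each coordinate of $W^\tau$ has variance $1-u+u^2$. The pull toward the center is thus strongest at $u=1/2$, that is, at $\tau=1<\tau_0$. The constant in \eqref{eq:kappa} is $\kappa_0=1/I(1)$.

Call the model \emph{monotone} if each $j\in[s]$ satisfies one of two conditions:
\begin{enumerate}[label=(\alph*)]
\item $\partial_jG_x(t)$ does not change sign as $(x,t)$ varies;
\item $G_x(t)$ is even in $x_j$, and $x_j\partial_jG_x(t)$ does not change sign as $(x,t)$ varies.
\end{enumerate}
In words, $Y$ is stochastically monotone in each relevant predictor or in its absolute value. This covers linear models, monotone single-index models, and additive models with monotone or symmetric unimodal components.

\begin{theorem}[A sharp bound]\label{thm:gauss}
Suppose Assumptions~\ref{as:model}, \ref{as:smooth}, and \ref{as:detect} hold, $X\sim N(0,I_p)$, and the model is monotone. Then \eqref{eq:kappa} holds. Conversely, for every $s\ge4$ and $\kappa<\kappa_0$, there is such a model in which $\Prb(|\hat S|>\kappa\log n)\to1$ whenever $p/\log n\to\infty$.
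\end{theorem}

The models that approach the bound are ordinary regressions with a weak concave signal.

\begin{theorem}[Weak concave signals]\label{thm:weak}
Let $X\sim N(0,I_p)$, $s\ge4$, and $Y=\varepsilon m(W)+\zeta$, where $\zeta\sim N(0,1)$ is independent of $X$. Suppose that $m\in C^3(\R^s)$ has polynomially bounded derivatives, and that its Laplacian satisfies $\Delta m\le0$ and $\Delta m\not\equiv0$. For every sufficiently small fixed $\varepsilon>0$, if Assumption~\ref{as:detect} holds and $p/\log n\to\infty$, then
\[
|\hat S|/\log n\to\kappa_\varepsilon\qquad\text{and}\qquad\hat T_n(\hat S)\to\phi_\varepsilon
\]
in probability. As $\varepsilon\downarrow0$, we have $\kappa_\varepsilon=\kappa_0+O(\varepsilon)$ and $\phi_\varepsilon\asymp\varepsilon$, whereas $T_*=O(\varepsilon^2)$.
\end{theorem}

Finally, a logarithmic bound needs some restriction on the dependence among the irrelevant predictors.

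\begin{proposition}\label{prop:dep}
There is a sequence of models with $p=n$ standard Gaussian, but dependent, predictors that satisfies the conditions of Theorem~\ref{thm:known}(ii) with fixed constants and has $\Prb(|\hat S|\ge n^{1/11})\to1$.
\end{proposition}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:bias}}

For $x\in\R^d$ with $d\ge s$, let $x_*$ denote its first $s$ coordinates. We use the following two lemmas.

\begin{lemma}[Spherical means]\label{lem:sphere}
Let $f=e^{-V}$ be the product of $f_*$ and a density on $\R^{d-s}$, with $f=f_*$ if $d=s$. Suppose $\|\nabla^2V\|\le\Lambda$, and put $\nu(x)=1+\|\nabla V(x)\|$. If $Z$ has density proportional to $f$ on the sphere of radius $\varrho$ about $x$, then
\[
\Big|\E[K(x_*,Z_*)]-K(x_*,x_*)-\frac{(\varrho\wedge1)^2}{d}\Psi(x_*)\Big|\le w(x_*)\,\nu(x)^2(\varrho\wedge1)^3 .
\]
\end{lemma}

\begin{lemma}[Tilted laws]\label{lem:tilt}
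Let $f$ be $f_0$ or $f_*$, and let $r\in\{1,s\}$ be its dimension. Let $Z\sim Q^f_{x,\tau}$ and $a=\|Z-x\|^2/(2\tau)$. The following hold uniformly for $\tau$ in any bounded subset of $(0,\infty)$.
\begin{enumerate}
\item $\E[a^k]\le w(x)$ for each fixed $k$, and $\log\int f(y)e^{-\|y-x\|^2/(2\tau)}\dd y=\frac r2\log\tau+O(w(x))$.
\item For $f=f_0$, put $\iota(x,\tau)=\mathrm{KL}(Q^f_{x,\tau}\|f)$, $e_1(x,\tau)=\E[a]$, and $e_2(x,\tau)=\Var(a)$. Then
\[
\iota=\tfrac12\log(1/\tau)+O(w(x)),\qquad \tau\partial_\tau\iota=-e_2,\qquad |\tau\partial_\tau e_1|+|\tau\partial_\tau e_2|\le w(x).
\]
If $|x|\le1$, then $e_2\ge c$ and $|\E[e^{\mathrm i\theta a}]|\le(1+\theta^2)^{-c}$ for all real $\theta$.
\item For $f=f_*$, put $\bar k=\E[K(x,Z)-K(x,x)\mid a]$ and $\psi(x,\tau)=\partial_\tau\E[K(x,Z)]$. Then
\[
|\bar k|\le w(x)\tau a,\qquad \tau\psi=\Cov(\bar k,a),\qquad |\psi|+|\tau\partial_\tau\psi|\le w(x).
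\]
For each $x$, $\psi(x,\tau)\to\Psi(x)$ as $\tau\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $f=e^{-V}$ be the joint density of the $d$ predictors. Write $x$ for their value in observation $1$, and $\varrho$ for its NN distance. The probability $U$ that $f$ assigns to the ball $B(x,\varrho)$ is distributed as $\mathrm{Beta}(1,n-1)$ and is independent of $x$. Given $(x,\varrho)$, the NN has density proportional to $f$ on the boundary of this ball. Define
\[
\tilde\varrho=\{U/(v_df(x))\}^{1/d},\qquad \nu=\nu(x).
\]

For $y\in B(x,1)$, we have $|V(y)-V(x)|\le C\nu\|y-x\|$. Hence $\varrho\wedge1\le\tilde\varrho e^{C\nu/d}$, and $|\log(\varrho/\tilde\varrho)|\le C\nu\varrho/d$ if $\varrho\le1$. In the case $\varrho\le1$, this gives $|\varrho^2-\tilde\varrho^2|\le C\nu(\varrho\vee\tilde\varrho)^2\varrho^{1/2}$. In the case $\varrho>1$, it gives $|1-\tilde\varrho^2|\le(\tilde\varrho e^{C\nu/d})^{5/2}$. Lemma~\ref{lem:sphere} therefore yields
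\begin{equation}\label{eq:pointwise}
\Big|\E[K(W_1,W_{N(1)})\mid x,\varrho]-K(x_*,x_*)-\frac{\tilde\varrho^2}{d}\Psi(x_*)\Big|
\le w(x_*)\,\nu^2e^{C\nu/d}\,\tilde\varrho^{5/2}.
\end{equation}

Put $\tilde V=V+\Lambda d+1\ge1+\|x_*\|/\Lambda$. The Hessian bound implies $\|\nabla V\|^2\le2\Lambda(V-\inf V)$, so $\nu\le C\tilde V^{1/2}$. Consequently
\[
w(x_*)\nu^2e^{C\nu/d}\le Cd^Ce^{\tilde V/(4d)}\le Cd^Cf(x)^{-1/(4d)} .
\]
We also have $\E[U^{5/(2d)}]\le n^{-5/(2d)}$ by Jensen's inequality, and $v_d^{-1/d}\le C\sqrt d$. The mean of the right side of \eqref{eq:pointwise} is thus at most $Cd^Cn^{-5/(2d)}\int f^{1-11/(4d)}$. This integral is bounded for $d\ge3$, since $\int f_0^{1-\epsilon}$ and $\int f_*^{1-\epsilon}$ are $1+O(\epsilon)$ for $0\le\epsilon\le11/12$.

For the main term,
\[
\E[U^{2/d}]=\frac{\Gamma(1+2/d)\Gamma(n)}{\Gamma(n+2/d)}=\Gamma(1+2/d)n^{-2/d}\{1+O(n^{-1})\}.
\]
Together with Lemma~\ref{lem:mean}, this proves the expansion. Finally, with $h_0=-\int f_0\log f_0$,
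\[
\Big(\int f_0^{1-2/d}\Big)^{d-s}=e^{2h_0}+O(d^{-1}),\qquad
\int f_*^{1-2/d}\Psi=\E[\Psi(W)]+O(d^{-1}),
\]
and $d\,v_d^{2/d}=2\pi e+O(d^{-1}\log d)$ by Stirling's formula. The last claim follows with $c_0=e^{2h_0}/(2\pi e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incr}]
The hypotheses force $d\to\infty$. Put $L=\log d$, and write $\tO(y)$ for a quantity bounded in absolute value by $CL^C|y|$. By Lemma~\ref{lem:curves}(ii),
\[
ce^{-2L^2}\le\tau_n\le\bar\tau,\qquad J_n:=\tau_n|I'(\tau_n)|=\E[e_2(\xi,\tau_n)]\asymp1 .
\]
Since $n\ge e^{I(\bar\tau)d}$, both $n^{-1}$ and $e^{-L^3}$ are $o(\tau_n/d^2)$.

\paragraph*{Step 1: Couple the two dimensions.}
Let $(x,\xi_{s+1},\dots,\xi_{d+1})$ be the predictors of observation $1$, where now $x\in\R^s$. Let $U\sim\mathrm{Beta}(1,n-1)$ be independent of them. Condition on these variables, and let $\Prb_\infty$ be the law of an independent copy $(Z_*,Z_{s+1},\dots,Z_{d+1})$ of the predictors. Define
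\[
A=\tfrac12\|Z_*-x\|^2,\qquad H=\tfrac12\sum_{j=s+1}^d(Z_j-\xi_j)^2,\qquad A'=\tfrac12(Z_{d+1}-\xi_{d+1})^2,
\]
and determine $t$ and $t'$ by
\[
\Prb_\infty(A+H\le t)=U=\Prb_\infty(A+H+A'\le t').
\]
Given observation $1$, the variables $2t$ and $2t'$ have the laws of the squared NN distances in dimensions $d$ and $d+1$.

Let $g$ be the density of $H$, and put $\bar k=\E_\infty[K(x,Z_*)-K(x,x)\mid A]$. Given $A+H=t$, the density of $Z_*$ is proportional to $f_*\,g(t-A)$, and there is an analogous formula in dimension $d+1$. Lemma~\ref{lem:mean} therefore gives
\begin{equation}\label{eq:couple}
M_n(d)=T_*+\E[m_0]+O(n^{-1}),\qquad M_n(d+1)=T_*+\E[m_1]+O(n^{-1}),
\end{equation}
where
\[
m_0=\frac{\E_\infty[\bar k\,g(t-A)]}{\E_\infty[g(t-A)]},\qquad
m_1=\frac{\E_\infty[\bar k\,g(t'-A-A')]}{\E_\infty[g(t'-A-A')]} .
\]
Both $|m_0|$ and $|m_1|$ are at most $6$.

\paragraph*{Step 2: Remove an exceptional event.}
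For suitable $c$ and $C$, let $\Gc$ be the event that
\begin{enumerate}[label=(\alph*)]
\item $\|x\|$, $\max_j|\xi_j|$, and $|\log(nU)|$ are at most $L^4$;
\item at least $cd$ of $\xi_{s+1},\dots,\xi_d$ lie in $[-1,1]$;
\item $\big|\sum_{j=s+1}^dF(\xi_j,\tau_n)-d\,\E[F(\xi,\tau_n)]\big|\le\sqrt d\,L^C$ for each $F\in\{\iota,e_1,e_2\}$.
\end{enumerate}
Then $\Prb(\Gc^c)\le Ce^{-L^3}$. For (a), use the exponential tails and the law of $U$. For (b) and (c), use Hoeffding's inequality. In (c), first truncate at $|\xi_j|\le L^4$. By Lemma~\ref{lem:tilt}, the truncated terms are $\tO(1)$, and truncation changes their means by $O(e^{-L^3})$. Steps 3--5 take place on $\Gc$, with bounds uniform on that event.

\paragraph*{Step 3: Locate $t$.}
Consider $\tau$ with $|\log(\tau/\tau_n)|\le d^{-1/3}$. Let $\Prb_\tau$ be the law obtained by tilting $\Prb_\infty$ by $e^{-(A+H+A')/\tau}$. Under $\Prb_\tau$, the variables $Z_*,Z_{s+1},\dots,Z_{d+1}$ are independent and have the tilted laws of Lemma~\ref{lem:tilt}. The conditional law of $Z_*$ given $A$ is unchanged. Set
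\[
a=\frac A\tau,\qquad a'=\frac{A'}\tau,\qquad t(\tau)=\E_\tau[H],\qquad \Ic(\tau)=\sum_{j=s+1}^d\iota(\xi_j,\tau).
\]
Every fixed moment of $a$ and $a'$ under $\Prb_\tau$ is $\tO(1)$. By (c) and Lemma~\ref{lem:tilt}(ii),
\begin{equation}\label{eq:var}
\Ic(\tau_n)=\log n+\tO(d^{1/2}),\qquad
-\tau\Ic'(\tau)=\Var_\tau(H/\tau)=dJ_n+\tO(d^{2/3}).
\end{equation}
We need the following local limit theorem.

\begin{lemma}\label{lem:llt}
Let $\Sigma$ be a sum of at most $d$ independent variables with third absolute moments $\tO(1)$. Suppose that $\sigma^2=\Var(\Sigma)\asymp d$ and $|\E[e^{\mathrm i\theta\Sigma}]|\le(1+\theta^2)^{-cd}$. For large $d$, the density $h$ of $\E[\Sigma]-\Sigma$ satisfies $h(0)\asymp d^{-1/2}$ and
\begin{equation}\label{eq:llt}
h(y)/h(0)=1+\alpha y-\tfrac12\beta y^2+O(|y|^3d^{-3/2})\qquad\text{for all }y\in\R,
\end{equation}
where $\alpha=\tO(d^{-1})$ and $\beta=\sigma^{-2}\{1+\tO(d^{-1/2})\}$.
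\end{lemma}

By (a), (b), and Lemma~\ref{lem:tilt}, this applies to $\Sigma=H/\tau$ under $\Prb_\tau$. Since $\Ic(\tau)=-t(\tau)/\tau-\log\E_\infty[e^{-H/\tau}]$, undoing the tilt gives
\begin{equation}\label{eq:untilt}
\tau g(t(\tau)-\tau y)=e^{-\Ic(\tau)-y}h(y),\qquad y\in\R .
\end{equation}
Integrating this identity and using \eqref{eq:llt},
\begin{align}
\Prb_\infty(A+H\le t(\tau))
&=e^{-\Ic(\tau)}\,\E_\infty[e^{-a}]\;\E_\tau\!\int_0^\infty e^{-y}h(y+a)\dd y\notag\\
&=e^{-\Ic(\tau)}\,\E_\infty[e^{-a}]\,h(0)\{1+\tO(d^{-1})\}.\label{eq:cdf}
\end{align}
The logarithm of this probability is $-\Ic(\tau)+\tO(1)$, by Lemma~\ref{lem:tilt}(i). By \eqref{eq:var}, it is below $-\log n-cd^{2/3}$ at the lower end of the range of $\tau$ and above $-\log n+cd^{2/3}$ at the upper end. Now $\log U=-\log n+\tO(1)$, and $t(\cdot)$ is continuous. Hence $t=t(\tau)$ for some $\tau$ in this range. Fix that $\tau$ from now on.

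By (c) and Lemma~\ref{lem:tilt}(ii), $2t=2\tau\sum_{j=s+1}^de_1(\xi_j,\tau)=dD(\tau_n)+\tO(d^{2/3})$. This proves \eqref{eq:radius}.

\paragraph*{Step 4: Locate $t'$.}
Let $\omega_0=-\log\E_\infty[e^{-a'}]$, which is $\tO(1)$. For $|\omega-\omega_0|\le1$, repeat the calculation \eqref{eq:cdf} with $a+a'-\omega$ in place of $a$. This gives
\[
\frac{\Prb_\infty(A+H+A'\le t+\tau\omega)}{\Prb_\infty(A+H\le t)}=e^{\omega-\omega_0}\{1+\tO(d^{-1})\}.
\]
The left side is increasing in $\omega$ and equals one when $t+\tau\omega=t'$. Thus $t'=t+\tau\omega$ with $\omega=\omega_0+\tO(d^{-1})$, and for this $\omega$,
\begin{equation}\label{eq:shift}
\omega-\E_\tau[a']=\iota(\xi_{d+1},\tau)+\tO(d^{-1}).
\end{equation}

\paragraph*{Step 5: Subtract.}
Put $y_0=a$ and $y_1=a+a'-\omega$. By \eqref{eq:untilt}, \eqref{eq:llt}, and the bound $|\bar k|\le w(x)\tau a$, for $\ell=0,1$,
\begin{align}
m_\ell=\frac{\E_\tau[\bar k\,h(y_\ell)]}{\E_\tau[h(y_\ell)]}
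&=\E_\tau[\bar k]+\frac{\Cov_\tau(\bar k,h(y_\ell))}{\E_\tau[h(y_\ell)]}\notag\\
&=\E_\tau[\bar k]+\alpha\Cov_\tau(\bar k,y_\ell)-\tfrac12\beta\Cov_\tau(\bar k,y_\ell^2)+\tO(\tau d^{-3/2}).\label{eq:mell}
\end{align}
Under $\Prb_\tau$, the variable $a'$ is independent of $(\bar k,a)$. So the first two terms are the same for $\ell=0$ and $\ell=1$, and
\[
\Cov_\tau(\bar k,y_1^2)-\Cov_\tau(\bar k,y_0^2)=2(\E_\tau[a']-\omega)\Cov_\tau(\bar k,a).
\]
Now use \eqref{eq:var} and \eqref{eq:shift}, and replace $\tau$ by $\tau_n$ using the derivative bounds of Lemma~\ref{lem:tilt}. We obtain
\[
m_1-m_0=\frac{\tau_n}{dJ_n}\Big\{\iota(\xi_{d+1},\tau_n)\,\psi(x,\tau_n)+\tO(d^{-1/3})\Big\}.
\]
In the same way, \eqref{eq:mell} gives $m_0=\E_{\tau_n}[\bar k]+\tO(\tau_nd^{-1/3})$.

\paragraph*{Step 6: Average.}
Since $x$ and $\xi_{d+1}$ are independent, the product $\iota(\xi_{d+1},\tau_n)\psi(x,\tau_n)$ has mean $I(\tau_n)\Phi'(\tau_n)$. Its second moment is $\tO(1)$, so restricting it to $\Gc$ changes its mean by $o(1)$. The bounded variable $\E_{\tau_n}[\bar k]$ has mean $\Phi(\tau_n)-T_*$. The event $\Gc^c$ contributes $o(\tau_n/d^2)$ to $\E[m_0]$ and $\E[m_1]$. Since $I(\tau_n)\ge I(\bar\tau)>0$, both \eqref{eq:level} and \eqref{eq:incr} now follow from \eqref{eq:couple}.
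\end{proof}

\subsection{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
FOCI chooses its path from the data, so we control all candidate sets at once. The usual bound on the degrees of an NN graph is exponential in $d$. It is enough only up to a small multiple of $\log n$, and the second part of the next lemma covers the remaining range.

\begin{lemma}[Concentration]\label{lem:conc}\leavevmode
\begin{enumerate}
\item If $X_S$ has a density on $\R^d$, then $\Prb\big(|\hat T_n(S)-\E[\hat T_n(S)]|>y\big)\le2\exp(-cny^2/9^d)$ for $y>0$, with $c$ absolute.
\item Under Assumptions~\ref{as:model} and \ref{as:smooth}, for each $\bar\tau\in(0,\tau_0)$ there is an $\eta>0$ such that
\[
\Prb\big(|\hat T_n(S)-M_n(d)|>(\log n)^{-2}\big)\le\exp(-n^\eta)
\]
for all large $n$ and all $S\supseteq S_*$ with $(\log n)/10<d=|S|\le(\log n)/I(\bar\tau)$.
\end{enumerate}
\end{lemma}

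\paragraph*{Step 1: Reduce to the means.}
Fix $\bar\tau\in(0,\tau_0)$, with $\bar\tau>\tau$ in parts (ii) and (iii). Put
\[
\epsilon_n(d)=\begin{cases}3^dn^{-0.45},& d\le(\log n)/10,\\(\log n)^{-2},& d>(\log n)/10.\end{cases}
\]
In the first case $\epsilon_n(d)\le n^{-0.34}$. There are at most $\exp\{C\log n\log(2p)\}$ sets of size at most $(\log n)/I(\bar\tau)$. By Lemma~\ref{lem:conc} and Assumption~\ref{as:detect}(ii), with probability tending to one,
\begin{equation}\label{eq:unif}
|\hat T_n(S)-M_n(|S|)|\le\epsilon_n(|S|)\quad\text{for all }S\supseteq S_*\text{ with }|S|\le(\log n)/I(\bar\tau).
\end{equation}

Among sets with $|S|\le s$, the pair $(X_S,Y)$ has only finitely many possible laws, and $T(S)=T(S\cap S_*)$. Theorem~\ref{thm:known}(i), bounded convergence, and Lemma~\ref{lem:conc}(i) give
\[
\max_{|S|\le s}|\hat T_n(S)-T(S\cap S_*)|\to0\quad\text{in probability}.
\]
By Assumption~\ref{as:detect}(i), with probability tending to one FOCI takes at least $s$ steps and its first $s$ choices form $S_*$.

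Work on these two events. Let $\Delta_n(d)=M_n(d+1)-M_n(d)$, and suppose FOCI has reached a size $d$ with $s\le d<p$ and $d+1\le(\log n)/I(\bar\tau)$. If
\begin{equation}\label{eq:margin}
|\Delta_n(d)|>\epsilon_n(d)+\epsilon_n(d+1),
\end{equation}
then it continues when $\Delta_n(d)>0$ and stops when $\Delta_n(d)<0$.

\paragraph*{Step 2: Prove the upper bounds.}
For fixed $d\ge s\vee4$, Theorem~\ref{thm:exp} gives
\begin{equation}\label{eq:fixed}
\Delta_n(d)=\{b_{d+1}+o(1)\}n^{-2/(d+1)}.
\end{equation}
Since $2/(d+1)\le0.4$, condition \eqref{eq:margin} holds for large $n$ if $b_{d+1}\ne0$. This proves (i).

For (ii), take $d=\lfloor(\log n)/I(\tau)\rfloor$. Then $\tau_n\to\tau$, and \eqref{eq:incr} gives $\Delta_n(d)\le-c/\log n$. So \eqref{eq:margin} holds, and FOCI cannot pass size $d$.

\paragraph*{Step 3: Prove the lower bound.}
Under the conditions of (iii), we claim that there is a fixed $d_0\ge s\vee10$ such that, for all large $n$,
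\begin{equation}\label{eq:positive}
\Delta_n(d)\ge c\,n^{-2/d}/d\qquad\text{whenever }d_0\le d\le(\log n)/I(\tau).
\end{equation}
If $\log n\le d(\log d)^2$, this follows from \eqref{eq:incr}, because $\Phi'$ is bounded away from zero on $[0,\tau]$ and $1/|I'(\tau_n)|\asymp\tau_n\asymp n^{-2/d}$.

Otherwise, put $L=\log d$ and $b_\infty=c_0\Phi'(0)>0$. By Theorem~\ref{thm:exp},
\begin{align*}
n^{2/(d+1)}\Delta_n(d)
&=b_{d+1}-b_d\,n^{-2/\{d(d+1)\}}+O\big(d^Cn^{-1/(2d+2)}\big)\\
&\ge b_\infty\big\{1-e^{-2L^2/(d+1)}\big\}-CL/d-Cd^Ce^{-L^2/4}.
\end{align*}
The first term has order $L^2/d$, so the right side is at least $1/d$ once $d_0$ is large. This proves \eqref{eq:positive}.

The bound in \eqref{eq:positive} is always at least $cn^{-0.2}/\log n$, and it is at least $c/\log n$ when $d+1>(\log n)/10$. Hence \eqref{eq:margin} holds throughout its range. The finitely many $d$ with $s\vee4\le d<d_0$ are covered by \eqref{eq:fixed}. So FOCI stops at no size $d$ with $s\vee4\le d<p\wedge\{(\log n)/I(\tau)\}$. Since $|\hat S|\ge s$, this proves (iii).
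\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:bounds}(iii) with $\tau\uparrow\tau_*$ and Theorem~\ref{thm:bounds}(ii) with $\tau\downarrow\tau_*$. Since $\Prb(|\hat S|\ge4)\to1$ and $I$ is continuous, the first limit follows. Next, \eqref{eq:unif} with $\bar\tau\in(\tau_*,\tau_0)$ gives $\hat T_n(\hat S)=M_n(|\hat S|)+o_{\Prb}(1)$. The second limit then follows from the uniformity in \eqref{eq:level}. Finally, $\Phi(\tau_*)>\Phi(0)=T_*$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gauss} and \ref{thm:weak}]
Write $\phi(u)=\Phi(u/(1-u))$ and $W'=(1-u)W+\sqrt u\,Z$. The derivative of $W'$ in $u$ is $-W+Z/(2\sqrt u)$. Its covariance with $W$ is $-I_s$, and its covariance with $W'$ is $(u-\frac12)I_s$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\phi'(u)=\big(u-\tfrac12\big)\E[\Delta_yK(W,W')]-6\sum_{j=1}^s\int\E\big[\partial_jG_W(t)\,\partial_jG_{W'}(t)\big]\dd\mu(t).
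\end{equation}
The identity extends to $u=0$ by continuity.

\paragraph*{Step 1: Monotone models.}
Take $u=1/2$, so that the first term of \eqref{eq:stein} vanishes. If $j$ satisfies condition (a), the product in the second term is nonnegative. If $j$ satisfies (b), the product equals $\mathrm{sign}(W_jW'_j)$ times a nonnegative function that is even in each of $W_j$ and $W'_j$; here subscripts denote coordinates. Given $|W_j|$, $|W_j'|$, and the other coordinates, the sign has mean $\tanh(|W_jW_j'|)$, which is positive almost surely.

The pair $(W,W')$ has a positive density. So in both cases the expectation is nonnegative, and it is positive unless $x\mapsto\partial_jG_x(t)$ vanishes identically. Assumption~\ref{as:detect}(i) implies $T_*>0$, so these derivatives cannot all vanish for $\mu$-almost every $t$. Thus $\Phi'(1)<0$. Theorem~\ref{thm:bounds}(ii) with $\tau=1$, together with \eqref{eq:gauss}, proves \eqref{eq:kappa}.

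\paragraph*{Step 2: Weak signals.}
The model of Theorem~\ref{thm:weak} satisfies Assumptions~\ref{as:model} and \ref{as:smooth}. Let $\mathcal N$ be the standard normal distribution function, and define $F(z,z')=6\E[\mathcal N(z-\zeta)\mathcal N(z'-\zeta)]-2$. Then
\[
K(x,y)=\E\big[F\big(\varepsilon\{m(x)-m(W)\},\,\varepsilon\{m(y)-m(W)\}\big)\big].
\]
All derivatives of $F$ are bounded, $F(0,0)=0$, and both first derivatives at the origin equal $\gamma=3/(2\sqrt\pi)$. Therefore
\begin{equation}\label{eq:weakK}
K(x,y)=\varepsilon\gamma\{m(x)+m(y)-2\E[m(W)]\}+O\big(\varepsilon^2w(x)w(y)\big),
\end{equation}
and the first and second derivatives of the remainder obey the same bound. In particular, $T_*=O(\varepsilon^2)$.

By continuity, $\E[\Delta m(\sigma Z)]\le-c$ for $\sigma^2\in[3/4,5/3]$. For $d\ge5$, the sign of $b_d$ is that of $\E[\Psi(\sigma Z)]$ with $\sigma^2=d/(d-2)\in(1,5/3]$. Integrating by parts,
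\[
\E[\Psi(\sigma Z)]=\varepsilon\gamma\big(\tfrac12-\sigma^2\big)\E[\Delta m(\sigma Z)]+O(\varepsilon^2).
\]
For small $\varepsilon$, this is positive for all such $d$ at once. Likewise, \eqref{eq:stein} gives
\begin{equation}\label{eq:weakphi}
\phi'(u)=\varepsilon\gamma\big(u-\tfrac12\big)\E[\Delta m(W')]+O(\varepsilon^2),\qquad\text{uniformly in }u\in[0,1).
\end{equation}
So $\phi'>0$ on $[0,\frac12-C\varepsilon]$ and $\phi'<0$ on $[\frac12+C\varepsilon,1)$.

For $u\in[1/4,3/4]$, we may differentiate the Gaussian density of $(W,W')$ twice in $u$. The remainder in \eqref{eq:weakK} thus contributes $O(\varepsilon^2)$ to $\phi''$, and the main term contributes $\varepsilon\gamma\E[\Delta m(W')]\le-c\varepsilon$ at $u=1/2$. Hence $\phi''<0$ in a fixed neighborhood of $1/2$ for small $\varepsilon$. It follows that $\phi'$ has a single zero $u_\varepsilon=\frac12+O(\varepsilon)$, where it changes sign.

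Theorem~\ref{thm:main} now applies with $\tau_*=1+O(\varepsilon)$, so $\kappa_\varepsilon=\kappa_0+O(\varepsilon)$. Integrating \eqref{eq:weakphi} gives $\phi_\varepsilon=\phi(u_\varepsilon)\asymp\varepsilon$. This proves Theorem~\ref{thm:weak}.

\paragraph*{Step 3: Sharpness.}
Take $m(x)=-\|x\|^2$, which gives a monotone model. For $S\subsetneq S_*$ and $j\in S_*\setminus S$, the probability $\Prb(Y\ge t\mid X_{S\cup\{j\}})$ is strictly decreasing in $|W_j|$, so it is not a function of $X_S$. By Jensen's inequality, $T(S\cup\{j\})>T(S)$, which is Assumption~\ref{as:detect}(i). Theorem~\ref{thm:weak} with small $\varepsilon$ proves the converse in Theorem~\ref{thm:gauss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Take the model of the last step with $s=4$ and $\varepsilon$ small, so that $b_5>0$. Let all the irrelevant predictors equal one variable $\xi\sim N(0,1)$, independent of $(W,Y)$. The conditional law of $Y$ given $X_S$ still depends only on $X_{S\cap S_*}$, so the conditions of Theorem~\ref{thm:known}(ii) hold. Sets of size at most four produce finitely many distinct statistics. By Theorem~\ref{thm:known}(i), FOCI first selects $S_*$ with probability tending to one.

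Adding $k\ge1$ copies of $\xi$ produces the NN graph of $(W,\sqrt k\,\xi)\in\R^5$. The bound \eqref{eq:pointwise} uses only the Hessian condition on the last coordinate, so it still holds. Rescaling that coordinate does not increase $\nu$, and it multiplies $\tilde\varrho$ by $k^{1/10}$. The mean of the coefficient is therefore
\[
T_*+b_5k^{1/5}n^{-2/5}+O\big((k+1)^{1/4}n^{-1/2}\big).
\]
This also holds for $k=0$, by Theorem~\ref{thm:exp} with $d=4$. By Lemma~\ref{lem:conc}(i), with probability tending to one all these statistics are within $n^{-1/2}\log n$ of their means. For $k\le n^{1/11}$, the main term increases by at least $cn^{-26/55}$ at each step, while all errors are $O(n^{-21/44})$. Since $26/55<21/44$, FOCI does not stop in this range.
\end{proof}

\section{Proofs of supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
By exchangeability, $\E[R_1\wedge R_{N(1)}]=(n-1)\Prb(Y_2\le Y_1\wedge Y_{N(1)})+O(1)$. Let $N'$ index the NN of observation $1$ among observations $3,\dots,n$. Then $\Prb(N'\ne N(1))=1/(n-1)$. The variable $Y_2$ is independent of $(Y_1,Y_{N'})$, and $Y_1$ and $Y_{N'}$ are independent given the predictors. Thus
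\[
\Prb(Y_2\le Y_1\wedge Y_{N'})=\E\int G_{W_1}(t)G_{W_{N'}}(t)\dd\mu(t).
\]
Replacing $N'$ by $N(1)$ on either side costs at most $1/(n-1)$. Substitution in the definition of $\hat T_n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Put $k(y)=K(x_*,y_*)-K(x_*,x_*)$, $w=w(x_*)$, and $\nu=\nu(x)$. We have $|k|\le6$, and the derivatives of $k$ up to order three are bounded by $w$ on $B(x,1)$. If $\varrho\nu\le1$, then for unit vectors $\theta$,
\begin{align*}
f(x+\varrho\theta)/f(x)&=1-\varrho\,\theta\cdot\nabla V(x)+O(\varrho^2\nu^2),\\
k(x+\varrho\theta)&=\varrho\,\theta\cdot\nabla k(x)+\tfrac12\varrho^2\theta^\top\nabla^2k(x)\theta+O(w\varrho^3).
\end{align*}
A uniform direction has mean zero and covariance $I_d/d$. So the product of the two lines averages to $\varrho^2\Psi(x_*)/d+O(w\nu^2\varrho^3)$. The average of the first line is $1+O(\varrho^2\nu^2)$ and is bounded away from zero. Division gives the claim.

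If $\varrho\nu>1$, then $(\varrho\wedge1)\nu\ge1$. In this case, both $|\E[k(Z)]|$ and $(\varrho\wedge1)^2|\Psi(x_*)|$ are at most $w\cdot(\varrho\wedge1)\le w\nu^2(\varrho\wedge1)^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\varphi$ be the standard normal density on $\R^r$. The density of $(Z-x)/\sqrt\tau$ is
\[
f_{x,\tau}(z)=\varphi(z)\,e^{V(x)-V(x+\sqrt\tau z)}/c(x,\tau),
\]
with a normalizing constant $c(x,\tau)$. Jensen's inequality and the Hessian bound give $c(x,\tau)\ge e^{-\Lambda\tau r/2}$. Since $-\Lambda\le V(y)\le C(1+\|y\|^2)$, we also have
\begin{equation}\label{eq:dom}
c(x,\tau)\le e^{C(1+\|x\|^2)},\qquad f_{x,\tau}(z)\le e^{C(1+\|x\|^2)-\|z\|^2/2}.
\end{equation}
Thus $f_{x,\tau}(z)\le e^{-\|z\|^2/4}$ outside a ball of radius $C(1+\|x\|)$, which proves the moment bounds. The integral in (i) equals $(2\pi\tau)^{r/2}f(x)c(x,\tau)$, which completes (i).

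Differentiation in an exponential family gives
\begin{equation}\label{eq:diff}
\tau\partial_\tau\E[F(Z)]=\Cov(F(Z),a)
\end{equation}
for any polynomially bounded $F$ that does not depend on $\tau$. Also,
\[
\iota=-\E[a]-\log\int f(y)e^{-(y-x)^2/(2\tau)}\dd y .
\]
These identities yield $\tau\partial_\tau\iota=-e_2$, $\tau\partial_\tau e_1=e_2-e_1$, and $\tau\partial_\tau e_2=\E[(a-e_1)^3]-2e_2$. With (i), the displayed claims of (ii) follow.

Now let $f=f_0$ and $|x|\le1$. Then $f_{x,\tau}\ge c$ on $[-2,2]$, so the density of $a$ is at least $c$ on $[1,2]$. Hence $e_2\ge c$ and
\[
|\E[e^{\mathrm i\theta a}]|\le1-c(\theta^2\wedge1).
\]
Furthermore, $|f_{x,\tau}'(z)|\le C(1+|z|)\varphi(z)$, and the Fresnel integral $\int_0^ze^{\mathrm i\theta y^2/2}\dd y$ is bounded by $C|\theta|^{-1/2}$. Integration by parts gives $|\E[e^{\mathrm i\theta a}]|\le C|\theta|^{-1/2}$. Using this bound for large $|\theta|$ and the previous one elsewhere completes (ii).

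For (iii), given $a$, the vector $Z$ has density proportional to $f_*$ on the sphere of radius $\sqrt{2\tau a}$ about $x$. Lemma~\ref{lem:sphere} with $d=s$ gives
\[
|\bar k|\le w(x)\tau a,\qquad \bar k=\frac{2\tau a}{s}\Psi(x)+O\big(w(x)(\tau a)^{3/2}\big).
\]
By \eqref{eq:diff}, $\tau\psi=\Cov(\bar k,a)$ and
\[
\tau\partial_\tau\psi=\tau^{-1}\E\big[(\bar k-\E[\bar k])(a-\E[a])^2\big]-2\psi .
\]
The stated bounds follow from (i). As $\tau\downarrow0$, $f_{x,\tau}\to\varphi$ pointwise under the domination \eqref{eq:dom}. Hence $\Var(a)\to s/2$ and $\psi(x,\tau)\to\Psi(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curves}]
Both $W$ and $\xi$ have moments of all orders. Lemma~\ref{lem:tilt} and dominated convergence therefore give
\[
\Phi(\tau)=T_*+O(\tau),\qquad \Phi'(\tau)=\E[\psi(W,\tau)],\qquad -\tau I'(\tau)=\E[e_2(\xi,\tau)]\asymp1,
\]
as well as the expansion of $I$. Since $I$ is nonnegative and strictly decreasing, it is positive. This proves (i) and (ii).

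The function $D(\tau)=2\tau\E[e_1(\xi,\tau)]$ is continuous and tends to zero with $\tau$. By \eqref{eq:diff}, $\E[(\xi^\tau-\xi)^2\mid\xi=x]$ is strictly increasing in $\tau$. Its limit as $\tau\to\infty$ is $\int(y-x)^2f_0(y)\dd y$. Monotone convergence proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:llt}]
Let $\chi$ be the characteristic function of $\E[\Sigma]-\Sigma$. For $0\le k\le3$ and large $d$, the assumed bound gives $\int|\theta|^k|\chi(\theta)|\dd\theta\le Cd^{-(k+1)/2}$. By Fourier inversion, $h\in C^3$ and $\sup|h'''|\le Cd^{-2}$.

Replace the centered summands one at a time by Gaussian variables of the same variance. This gives $|\chi(\theta)-e^{-\sigma^2\theta^2/2}|=\tO(d|\theta|^3)$, which is $\tO(d^{-1/2})$ for $|\theta|\le L/\sqrt d$. Over $|\theta|>L/\sqrt d$, the integrals of $|\theta|^k|\chi(\theta)|$ and $|\theta|^ke^{-\sigma^2\theta^2/2}$ are $O(e^{-cL^2})$. Inversion now yields
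\[
h(0)=\frac{1}{\sqrt{2\pi}\,\sigma}+\tO(d^{-1}),\qquad h'(0)=\tO(d^{-3/2}),\qquad h''(0)=-\frac{1}{\sqrt{2\pi}\,\sigma^3}+\tO(d^{-2}).
\]
Taylor's theorem gives \eqref{eq:llt} with $\alpha=h'(0)/h(0)$ and $\beta=-h''(0)/h(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Two points with the same NN subtend an angle of at least $\pi/3$ at it. A volume comparison shows that a point is the NN of at most $3^d$ others. Replacing one observation moves every other rank by at most one. Apart from these shifts, it affects at most $2\cdot3^d+1$ summands. So $\hat T_n(S)$ changes by at most $C3^d/n$, and (i) is McDiarmid's inequality.

For (ii), let $X_i$ denote the predictors in $S$ of observation $i$. Let $\varrho_i$ and $\varrho_i^{(2)}$ be its distances to its first and second nearest neighbors. Fix $c_1<c_2$ between $D(\bar\tau)$ and $\Var(\xi)$, and put $r=\sqrt{c_1d}$.

\paragraph*{Step 1: Balls of radius $r$ have small probability.}
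For a large constant $M$,
\[
\inf_{z\in\R}\E[(\xi-z)^2\wedge M]\ge c_2 .
\]
Indeed, for $z$ outside a suitable compact set, $(\xi-z)^2\ge2c_2$ with probability at least $1/2$. On that compact set, apply Dini's theorem and $\E[(\xi-z)^2]\ge\Var(\xi)$.

Apply Hoeffding's inequality to these truncated squares in the $d-s$ irrelevant coordinates. It shows that every ball of radius $r$ has probability at most $e^{-cd}\le n^{-\vartheta}$, for a fixed $\vartheta\in(0,1/2]$. By Chernoff's bound, a ball whose center is independent of a set of at most $n$ observations contains more than $3n^{1-\vartheta}$ of them with probability at most $\exp(-n^{1-\vartheta})$.

\paragraph*{Step 2: Truncate long edges.}
Define
\[
F_1=\frac1{n^2}\sum_{i=1}^n(R_i\wedge R_{N(i)})\ind(\varrho_i\le r),\qquad F_2=\frac1n\sum_{i=1}^n\ind(\varrho_i>r).
\]
The sum $n^{-2}\sum_iR_i\wedge R_{N(i)}$ lies between $F_1$ and $F_1+F_2$. By \eqref{eq:radius}, $\E[F_2]=o((\log n)^{-2})$. It therefore suffices to prove concentration for $F\in\{F_1,F_2\}$.

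Let $F^{(l)}$ be the value of $F$ after observation $l$ is replaced by an independent copy with predictors $X'$. Set
\[
A_l=\#\{i:N(i)=l,\ \varrho_i\le r\},\qquad B=\#\{i:\|X_i-X'\|\le r\wedge\varrho_i^{(2)}\}.
\]
Apart from shifts of the ranks by one, a summand with $i\ne l$ changes only if $l$ is its NN, at distance at most $r$, before or after the replacement. Hence $|F-F^{(l)}|\le(2+A_l+B)/n$. Write $\E'$ for expectation over the new observation alone. Since $\sum_lA_l\le n$,
\[
\mathcal V:=\sum_{l=1}^n\E'\big[(F-F^{(l)})^2\big]\le\frac Cn\Big(1+\max_lA_l+\E'[B^2]\Big).
\]

\paragraph*{Step 3: Bound high moments.}
Take $q=n^{\vartheta/4}$. Step 1 and a union bound give $\|\max_lA_l\|_q\le Cn^{1-\vartheta}$. Next,
\[
B^2\le3n^{1-\vartheta}B+n^2\ind(B>3n^{1-\vartheta}).
\]
By Step 1, the $\E'$-expectation of the last term has $L^q$ norm at most $n^2\exp(-n^{1-\vartheta}/q)=o(1)$. Also, $\E'[B]$ is at most the sum of the probabilities of the $n$ balls with centers $X_i$ and radii $\varrho_i^{(2)}$. Each of these probabilities has the $\mathrm{Beta}(2,n-2)$ law, whose $L^q$ norm is at most $Cq/n$. Altogether, $\|\mathcal V\|_q\le Cqn^{-\vartheta}$.

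By \citet[Theorem~2]{BBLM}, any bounded function $F$ of independent variables satisfies
\[
\|F-\E[F]\|_q\le C\sqrt{q\,\|\mathcal V\|_{q/2}},\qquad q\ge2,
\]
with $\mathcal V$ defined as above and $C$ absolute. Thus $\|F-\E[F]\|_q\le Cn^{-\vartheta/4}$, and Markov's inequality gives
\[
\Prb\big(|F-\E[F]|>eCn^{-\vartheta/4}\big)\le\exp(-n^{\vartheta/4}).
\]
Part (ii) follows with any $\eta\in(0,\vartheta/4)$.
\end{proof}

\end{document}
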